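# Near-Optimal Policies With Mixing Times Quadratic In The Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemer et al. argue that the mixing time of the optimal policy grows polynomially as a continual reinforcement learning (RL) problem is scaled up. We determine how much growth can be forced on an agent that gives up $\epsilon$ of its average reward. Every lazy Markov decision process (MDP) of diameter $D$ has an $\epsilon$-optimal stationary policy that mixes to precision $\delta$ in $O(D^2\epsilon^{-1}\log(1/\epsilon\delta))$ steps, regardless of the numbers of states and actions. More generally, such a policy can retain a $1-\epsilon$ fraction of every state-action frequency of any prescribed long-run behavior. A cycle of skippable tasks gives a matching lower bound: for $\delta\le\epsilon$, the worst case over MDPs with state space $\mathcal S$ is
$$\Theta\Big(\frac{D\min\{D,|\mathcal S|\}}{\epsilon}\log\frac1\delta\Big).$$
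Thus, when the diameter scales as $|\mathcal S|^k$, the largest mixing exponent that can hold for all near-optimal policies is exactly $k+\min\{k,1\}$.

## 1 Introduction

An agent in a continuing environment sees the long-run effect of its policy only after the induced Markov chain has mixed. Riemer et al. [1] make this the basis of a theory of scaling for continual RL. Their main theorem states that *scalable MDPs* have polynomial mixing times, and its proof argues that $t^{\pi^*}_{\rm mix}\in\Omega(|\mathcal S|^{1/n})$ when there are $n$ size parameters. This concerns the exactly optimal policy $\pi^*$. A slightly worse policy might mix much faster, so slow mixing is unavoidable only if it affects every good policy. We ask how strong a lower bound of that kind can be.

Our contributions are as follows:

1. **A Ceiling On Mixing Times:** Theorem 1 produces near-optimal stationary policies whose mixing time is quadratic in the diameter, with no dependence on $|\mathcal S|$. The closest earlier result [3] is for reversible chains on undirected graphs, and its bound grows with the number of vertices.
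2. **A Matching Lower Bound:** Theorem 2 shows that the ceiling is reached in a simple task-switching environment.
3. **Exact Scaling Exponents:** Corollaries 1 and 2 give the worst-case trade-off between reward and mixing, and hence the limit of any extension of [1] to near-optimal policies.
4. **Separating Two Diameters:** Proposition 3 determines, up to a constant, the largest gap between the diameter defined in [1] and the one used in regret bounds [2].

Appendix A discusses earlier work, and Appendix B contains complete proofs.

## 2 Formalizing The Trade-off Between Reward And Mixing

### 2.1 Average Reward And Long-Run Behavior

We consider a finite MDP $\langle\mathcal S,\mathcal A,T,R\rangle$ with $|\mathcal S|\ge2$ and rewards in $[0,1]$. All policies are stationary and may be randomized. We write $T^\pi$ for the transition matrix of $\pi$.

The possible long-run behaviors form the polytope $\mathcal Q$ of probability vectors $q$ on $\mathcal S\times\mathcal A$ such that
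$$\sum_{s,a}q(s,a)T(s'|s,a)=\sum_a q(s',a)=:\mu_q(s')\qquad\forall s'\in\mathcal S.$$
A policy with a single recurrent class has a unique steady-state distribution $\mu^\pi$. Its behavior is $q^\pi(s,a)=\mu^\pi(s)\pi(a|s)$, its reward rate is $\rho(\pi)=\langle R,q^\pi\rangle$, and its mixing time is
$$t^\pi_{\rm mix}(\delta):=\min\Big\{t\;\Big|\;\max_{s_0}d_{\rm TV}\big(P^\pi(s_t=\cdot\,|s_0),\mu^\pi\big)\le\delta\Big\}.$$
We abbreviate $t^\pi_{\rm mix}:=t^\pi_{\rm mix}(1/4)$. Such a policy is *$\epsilon$-optimal* if $\rho(\pi)\ge\max_{q\in\mathcal Q}\langle R,q\rangle-\epsilon$. Our upper bounds meet a stronger requirement:

**Definition 1.** *A policy $\pi$ with a single recurrent class **$\epsilon$-preserves** $q^\circ\in\mathcal Q$ if $q^\pi(s,a)\ge(1-\epsilon)q^\circ(s,a)$ for all $(s,a)$.*

Relative to $q^\circ$, this policy loses at most $\epsilon$ on all reward functions simultaneously. In particular, it is $\epsilon$-optimal when $q^\circ$ is optimal.

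### 2.2 The Role Of The Diameter

Let $H^\pi(x,y)$ be the expected time for $\pi$ to reach $y$ from $x$, with $H^\pi(y,y)=0$. Define
$$D:=\max_{x,y}\min_\pi H^\pi(x,y),\qquad D^\pi:=\max_{x,y}H^\pi(x,y),\qquad D^*:=\min_\pi D^\pi .$$
The quantities $D^\pi$ and $D^*$ are those of [1]. We reserve the word *diameter* for $D$, as in [2], which allows a different policy for each destination.

**Assumption 1.** *The MDP is communicating, that is, $D<\infty$.*

For each $y$ there is then a deterministic policy $\sigma_y$ that minimizes $H^\pi(x,y)$ for all $x$ at once [6]. Let $G_{x,y}(s,a)$ be the expected number of times that $\sigma_y$, started at $x$, uses $(s,a)$ before reaching $y$.

**Assumption 2.** *The MDP is lazy, that is, $T(s|s,a)\ge1/2$ for all $(s,a)$.*

Some quantitative aperiodicity is needed, since two states that swap almost deterministically have bounded diameter and mix arbitrarily slowly. Replacing $T$ by $(I+T)/2$ enforces Assumption 2, leaves $\mathcal Q$ unchanged and doubles $D$ [4]. In an MDP that is not lazy, our mixing bounds therefore apply to the state seen after an independent $\mathrm{Binomial}(t,1/2)$ number of steps.

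Unless stated otherwise, $0<\epsilon\le1/2$ and $0<\delta\le1/4$. The letter $C$ denotes an absolute constant.

## 3 Fast-Mixing Policies

An agent with memory could forget its starting point by occasionally walking to a fixed home state $w$. A stationary policy cannot remember that it is walking home, so it may abandon the trip many times and pay for each attempt. Our first result shows that $O(D^2)$ steps still suffice when a constant fraction of the behavior may be lost. The behavior to be preserved can even depend on the policy being constructed.

**Proposition 1.** *Under Assumption 1, let $w\in\mathcal S$ and $\eta\in(0,1)$, and let $\Gamma:\mathcal Q\to\mathcal Q$ be continuous. There is a policy $\pi$ with*
$$\max_s H^\pi(s,w)\le 9D^2/\eta\qquad\text{and}\qquad q^\pi\ge(1-\eta)\,\Gamma(q^\pi).$$

Reaching $w$ does not by itself give mixing on the same time scale, because the returns may be nearly periodic. We use $\Gamma$ to make the policy carry a flow from its own steady state to $w$, which removes this obstacle.

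**Proposition 2.** *Under Assumptions 1 and 2, suppose that*
$$\max_sH^\pi(s,w)\le\frac{18D^2}{\epsilon}\qquad\text{and}\qquad q^\pi\ge\frac{\epsilon}{8D}\sum_x\mu^\pi(x)G_{x,w}.$$
*Then $t^\pi_{\rm mix}(\delta)\le CD^2\epsilon^{-1}\log\frac1{\epsilon\delta}$.*

When $|\mathcal S|<D$, a construction based on optimal experimental design does better.

**Proposition 3.** *Under Assumption 1, let $q^\circ\in\mathcal Q$ and $0<\epsilon\le1$. Some policy $\epsilon$-preserves $q^\circ$ and has $D^\pi\le2(|\mathcal S|-1)D/\epsilon$. Under Assumption 2, it also has $t^\pi_{\rm mix}(\delta)\le C|\mathcal S|D\epsilon^{-1}\log\frac1\delta$. Moreover,*
$$|\mathcal S|-1\le D^*\le2(|\mathcal S|-1)D.$$
*For $|\mathcal S|\ge3$ and $D\ge4$, the upper bounds on $D^\pi$ and $D^*$ are optimal up to a constant.*

Thus $D^*$ is at least linear in $|\mathcal S|$ in every environment, including those that mix immediately. The three propositions yield our main result:

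**Theorem 1** (Mixing Time Ceiling). *Under Assumptions 1 and 2, every $q^\circ\in\mathcal Q$ is $\epsilon$-preserved by a policy with*
$$t^\pi_{\rm mix}(\delta)\le\frac{CD}{\epsilon}\,\min\Big\{D\log\frac1{\epsilon\delta},\;|\mathcal S|\log\frac1\delta\Big\}.$$
*In particular, some $\epsilon$-optimal policy satisfies this bound.*

## 4 Environments That Reach The Ceiling

We modify the cyclic task sequences of [1] by letting the agent leave a task early at the cost of its reward.

**Example 1** (Cyclic Tasks With Skipping). *Fix integers $n\ge76$ and $m\ge1$, and rates $0<p<\beta\le1/2$. The tasks are $z\in\mathbb Z_n$. At each step, the agent either stays in its state or advances from task $z$ to task $z+1$.*

- *Each task $z\ne0$ is one state. **Working** earns reward 1 and advances with probability $p$. **Skipping** earns 0 and advances with probability $\beta$.*
- *Task 0 has $m$ states. In each, every action earns 0 and advances with probability $\beta$.*
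- *Each action also names a state of task 0. On entering task 0, the agent lands at the named state with probability $1/2$, and otherwise at a uniformly random state of that task.*

This MDP is lazy and has $n-1+m$ states. Every policy is irreducible, so the ergodicity assumption of [1] holds. Skipping keeps the diameter small. A good policy can rarely skip, however, so it circles at an almost constant speed and remembers its starting position for about $n$ laps.

**Proposition 4.** *In Example 1, $(n-1)/\beta\le D\le2n/\beta$. If $0\le\epsilon\le p/\beta$, then every $\epsilon$-optimal policy has*
$$t^\pi_{\rm mix}(\delta)\ge\frac{n^2}{3000\,p}\log\frac1{2\delta}.$$

**Theorem 2** (Mixing Time Floor). *For every integer $N\ge76$, every $D_0\ge304$ and every $\epsilon$, there is a lazy MDP with $N$ states and diameter in $[D_0/4,D_0]$ in which every $\epsilon$-optimal policy satisfies*
$$t^\pi_{\rm mix}(\delta)\ge\frac{D_0\min\{D_0,N\}}{30000\,\epsilon}\log\frac1{2\delta}\qquad\text{for all }\delta.$$

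## 5 Implications For Scaling

**The Worst-Case Trade-off:** The two theorems agree in all four parameters.

**Corollary 1.** *Let $N\ge76$ and $D_0\ge304$, and suppose that $\delta\le\epsilon$ or $N\le D_0$. Over lazy MDPs with $N$ states and diameter at most $D_0$,*
$$\sup_{\mathcal M}\ \min_{\pi\ \epsilon\text{-optimal}}t^\pi_{\rm mix}(\delta)\in\Theta\Big(\frac{D_0\min\{D_0,N\}}{\epsilon}\log\frac1\delta\Big),$$
*with absolute constants. For fixed $\epsilon$, the same order holds at every $\delta$.*

**Scaling Exponents:** A scalable MDP in the sense of [1] is a family whose size parameters grow linearly and in which some region always has more steady-state mass under $\pi^*$ than its boundary does.

**Corollary 2.** *Fix $\epsilon$.*

1. *Every family of lazy MDPs with $D\in O(|\mathcal S|^k)$, $k\ge0$, has $\epsilon$-optimal policies with $t^\pi_{\rm mix}\in O(|\mathcal S|^{k+\min\{k,1\}})$.*
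2. *For every $k>0$, there is a lazy scalable MDP with $D\in\Theta(|\mathcal S|^k)$ in which all $\epsilon$-optimal policies have $t^\pi_{\rm mix}\in\Omega(|\mathcal S|^{k+\min\{k,1\}})$.*
3. *There is a lazy scalable MDP in which every optimal policy has $t^{\pi^*}_{\rm mix}\in\Omega(|\mathcal S|)$, while some $\epsilon$-optimal policies have $t^\pi_{\rm mix}\in O(1)$.*

The proof of Proposition 1 in [1] infers a large diameter from a large mixing time using a cubic bound for transitive graphs. Theorem 1 supplies such an implication for general MDPs: if all near-optimal policies need $t$ steps to mix, then $D\in\Omega(\sqrt t)$. Part 3 is proved with a family of bounded diameter, so slow mixing of $\pi^*$ alone does not force $D$ to grow.

**Markov Chains On Directed Graphs:** Theorem 1 also applies without rewards. Here a chain *on* a graph either holds or follows an edge.

**Corollary 3.** *Let $P$ be a lazy chain with stationary distribution $\mu$ on a strongly connected directed graph of diameter $d\geq1$. There is a lazy chain $P'$ on the same graph, with stationary distribution $\mu'$, such that $\mu'(x)P'(x,y)\ge(1-\epsilon)\mu(x)P(x,y)$ for all $x,y$ and $t_{\rm mix}\le Cd^2\epsilon^{-1}\log\frac1\epsilon$.*

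## 6 Directions For Continual RL

**Myopic Bias:** For the policy of Theorem 1, the reward observed at step $t^\pi_{\rm mix}(\delta)$ estimates $\rho(\pi)$ with bias at most $\delta$. If the diameter stays bounded during scaling, good policies that can be evaluated over a bounded horizon therefore always exist. Whether a learning algorithm finds them is a separate question.

**Looking Forward.** Two gaps remain. For constant $\delta$, small $\epsilon$ and $D<|\mathcal S|$, our bounds differ by a factor of up to $\log(1/\epsilon)$. Also, Proposition 1 uses a fixed point theorem and does not give an efficient algorithm, whereas the policy of Proposition 3 comes from a convex program.

## A Connections To Literature On Fastest Mixing And Average Reward RL

**Almost Mixing:** The fastest mixing problem was introduced in [7]. Our closest predecessor is Theorem B of Olesker-Taylor and Zanetti [3]. They perturb a reversible chain on an undirected graph of diameter $d$ by $\epsilon$, obtaining relaxation time at most $12d^2/\epsilon$ and mixing time at most $24d^2\epsilon^{-1}\log(16/\mu_{\min})$. The quantity $d^2/\epsilon$ and the idea of adding flow towards a root both appear there.

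Their construction superimposes a weighted spanning tree, which needs edges that can be crossed in both directions. Theorem 1 allows irreversible, stochastic dynamics and has no dependence on $\mu_{\min}$. Their result is stronger in other respects: it is explicit, retains reversibility and controls the uniform distance, whereas ours controls total variation. Lifted chains [8] obtain diameter bounds by adding memory, which stationary policies lack.

**Mixing And Diameters In MDPs:** Kearns and Singh [9] compete with the best policy of a given mixing time. Wang et al. [10] show that the worst mixing time over policies can be arbitrarily larger than $D$. Boone [11] averages shortest trips to obtain a stationary policy that covers all state-action pairs, a device we also use. On undirected graphs, [12] gives walks whose hitting times are quadratic in the number of vertices. We know of no earlier mixing bound for near-optimal stationary policies that is polynomial in $D$ and independent of $|\mathcal S|$.

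**Borrowed Techniques:** Proposition 3 applies the Kiefer–Wolfowitz argument [13] to Laplacians. Proposition 2 adapts the multicommodity flow method [14] and uses Mihail's variance inequality [15]. The logarithmic potential and the variance recursion follow Nash [16, 17], and inequalities anchored at one point appear in [18].

## B Detailed Proofs

We first collect some tools. For each proposition, we then recall the claim and sketch the argument before giving the details.

### B.0 Round Trips And Dirichlet Forms

The vector $G_{x,y}$ has total mass at most $D$. Telescoping along a trip gives, for every $F:\mathcal S\to\mathbb R$,
$$\sum_{s,a,s'}G_{x,y}(s,a)T(s'|s,a)\big(F(s)-F(s')\big)=F(x)-F(y).\tag{1}$$
Hence $G_{x,y}+G_{y,x}$ satisfies the balance equations of $\mathcal Q$. Normalizing it gives $q_{x,y}\in\mathcal Q$ with
$$q_{x,y}\ge(G_{x,y}+G_{y,x})/(2D).\tag{2}$$
For $x=y$, let $q_{x,x}$ be any element of $\mathcal Q$.

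For $q\in\mathcal Q$, define
$$\mathcal E_q(f):=\tfrac12\sum_{s,a,s'}q(s,a)T(s'|s,a)\big(f(s)-f(s')\big)^2 .$$
For a fixed policy with a single recurrent class, write $P=T^\pi$, $\mu=\mu^\pi$, $\mathcal E=\mathcal E_{q^\pi}$ and $\mu(f)=\sum_s\mu(s)f(s)$. Stationarity gives
$$\mathcal E(f)=\mu\big(f\cdot(f-Pf)\big).\tag{3}$$

On the recurrent class, let $P^*(x,y)=\mu(y)P(y,x)/\mu(x)$ be the time reversal. Densities with respect to $\mu$ evolve by $k_{t+1}=P^*k_t$. Under Assumption 2, $P^*=(I+K)/2$ for a stochastic matrix $K$ that preserves $\mu$, and
$$\sum_{x,y}\mu(x)K(x,y)\big(f(x)-f(y)\big)^2=4\mathcal E(f).\tag{4}$$
By Jensen's inequality,
$$\mu\big((P^*f)^2\big)\le\sum_{x,y}\mu(x)K(x,y)\Big(\frac{f(x)+f(y)}2\Big)^2=\mu(f^2)-\mathcal E(f).$$
Therefore
$$\operatorname{Var}_\mu(P^*f)\le\operatorname{Var}_\mu(f)-\mathcal E(f).\tag{5}$$

### B.1 Proof of Proposition 1

**Claim:** *Some policy reaches $w$ in expected time at most $9D^2/\eta$ from every state and has $q^\pi\ge(1-\eta)\Gamma(q^\pi)$.*

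**Proof Sketch:** An adversary places reward on the state-action pairs that the policy neglects. The policy is greedy for that reward, except where its own rescaled hitting time $V$ meets a barrier, and there it may step towards $w$. Each such step adds to the quadratic variation of $V$, which is small by stationarity. A fixed point makes these choices consistent.

**Step 1: The barrier.** Put $\kappa=\eta/(3D)<1$ and $\gamma=1-\kappa$. Let $\Sigma$ be the set of probability vectors on $\mathcal S\times\mathcal A$. For $r\in\Sigma$, let $U_r$ be the optimal $\gamma$-discounted value function for reward $r$. Define
$$c_r:=\kappa\max_sU_r(s)>0,\qquad u_r:=U_r/c_r,$$
$$\Delta_r(s,a):=u_r(s)-\frac{r(s,a)}{c_r}-\gamma\sum_{s'}T(s'|s,a)u_r(s').$$
These are continuous in $r$. The Bellman equation says that $\Delta_r\ge0$ and that every state has an action with $\Delta_r=0$.

Let $y$ maximize $u_r$, so that $u_r(y)=1/\kappa$. From any $s$ one can follow $\sigma_y$ until it reaches $y$, at time $\tau$, and then act optimally. Since $r\ge0$, this gives $u_r(s)\ge\mathbb E[\gamma^\tau]/\kappa$. Using $\gamma^\tau\ge1-\kappa\tau$, we obtain
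$$1/\kappa-D\le u_r\le1/\kappa.\tag{6}$$
For $q\in\mathcal Q$, balance gives $\langle q,\Delta_r\rangle=\kappa\mu_q(u_r)-\langle q,r\rangle/c_r$. By (6),
$$1-\kappa D-\langle q,\Delta_r\rangle\le\langle q,r\rangle/c_r\le1.\tag{7}$$

The barrier is $g_r(x):=\langle G_{x,w},1+\Delta_r\rangle$. It is continuous in $r$, vanishes at $w$, and satisfies
$$g_r(s)-T^{\sigma_w}g_r(s)=1+\Delta_r(s,\sigma_w(s))\qquad(s\ne w).\tag{8}$$
By (6), $\Delta_r(s,a)\le1+u_r(s)-\sum_{s'}T(s'|s,a)u_r(s')$. So (1) and (6) give
$$0\le g_r(x)\le2D+u_r(x)-u_r(w)\le3D.$$

**Step 2: The fixed point.** Consider tuples $(\pi,q,r,V)$ in which $\pi$ is a policy, $q\in\mathcal Q$, $r\in\Sigma$, and $V\in[0,4D]^{\mathcal S}$ with $V(w)=0$. They form a nonempty compact convex set. Map each tuple to the set of all tuples $(\pi',q',r',V')$ such that:

1. $\pi'(a|s)>0$ only if at least one of the following holds:
   - $\Delta_r(s,a)=0$ and $V(s)\le g_r(s)$;
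   - $s\ne w$, $a=\sigma_w(s)$ and $V(s)\ge g_r(s)$.
2. $q'(s,a)=\mu_{q'}(s)\pi(a|s)$ for all $(s,a)$.
3. $r'$ maximizes $\langle r',(1-\eta)\Gamma(q)-q\rangle$ over $\Sigma$.
4. $V'(s)=\min\{4D,\ \kappa+T^\pi V(s)\}$ for $s\ne w$.

Condition 1 permits at least one action at every state, and condition 2 is met using any stationary distribution of $T^\pi$. Each image is thus nonempty, and it is a product of convex sets. The graph is closed. For condition 1, this is because the pairs $(r,V)$ that permit a given $(s,a)$ form a closed set. For the other conditions, it follows from continuity.

Kakutani's theorem [19] states that a correspondence with these properties has a point belonging to its own image. Fix such a point $(\pi,q,r,V)$ and drop the subscript $r$.

**Step 3: The hitting time.** Suppose that $V-g$ has a positive maximum $\theta$, attained at $s$. Then $s\neq w$, and condition 1 forces $\pi$ to play $\sigma_w(s)$. Condition 4 and (8) give
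$$V(s)\le\kappa+T^{\sigma_w}g(s)+\theta\le\kappa-1+g(s)+\theta<V(s),$$
a contradiction. Hence $V\le g\le3D$. The cap in condition 4 is therefore inactive, and
$$V-T^\pi V=\kappa\qquad\text{on }\mathcal S\setminus\{w\}.\tag{9}$$
Let $\tau$ be the hitting time of $w$ under $\pi$. Summing (9) along a trajectory gives $\kappa\,\mathbb E_s[\min\{\tau,t\}]\le V(s)$ for every $t$. Thus $H^\pi(s,w)\le3D/\kappa=9D^2/\eta$. In particular, $\pi$ has a single recurrent class, and $q=q^\pi$ by condition 2.

**Step 4: The cost.** Suppose that $\pi(a|s)>0$ and $\Delta(s,a)>0$. Then $s\ne w$, $a=\sigma_w(s)$ and $V(s)=g(s)$. Since $V\le g$, equation (8) gives $V(s)-T^{\sigma_w}V(s)\ge1+\Delta(s,a)$. By Jensen's inequality,
$$\sum_{s'}T(s'|s,a)\big(V(s)-V(s')\big)^2\ge\big(1+\Delta(s,a)\big)^2\ge4\Delta(s,a).$$
The left side is trivially at least $4\Delta(s,a)$ when $\Delta(s,a)=0$. Averaging over $q$, and using (3), (9) and $V(w)=0$,
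$$4\langle q,\Delta\rangle\le2\mathcal E(V)=2\kappa\mu(V)\le6\kappa D.$$
Now (7) gives $\langle q,r\rangle/c\ge1-\tfrac52\kappa D\ge1-\eta$, and also $\langle\Gamma(q),r\rangle/c\le1$. Consequently,
$$\langle r,(1-\eta)\Gamma(q)-q\rangle\le0 .$$
By condition 3, the left side is the largest coordinate of $(1-\eta)\Gamma(q)-q$. ∎

### B.2 Proof of Proposition 2

**Claim:** *The hitting time and flow conditions imply $t^\pi_{\rm mix}(\delta)\le CD^2\epsilon^{-1}\log\frac1{\epsilon\delta}$.*

**Proof Sketch:** The flow makes variances decay at a rate of order $\epsilon/D^2$. It also forces the density of the chain started at $w$ to fall to $O(1/\epsilon\delta)$, apart from a small mass. Starting the variance decay from that point keeps both $|\mathcal S|$ and $D$ out of the logarithm.

Until the last step we work on the recurrent class, which contains $w$. Set
$$M:=8D/\epsilon,\qquad\Lambda:=16DM=128D^2/\epsilon,$$
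$$b(s,s'):=\sum_{x,a}\mu(x)G_{x,w}(s,a)T(s'|s,a).$$
Sums involving $b$ run over $(s,s')$. The hypothesis and (1) give
$$b(s,s')\le M\mu(s)P(s,s'),\qquad\sum b(s,s')\big(F(s)-F(s')\big)=\mu(F)-F(w).\tag{10}$$

**Step 1: A Poincaré inequality.** Let $f(w)=0$, and put
$$F=f^2,\qquad W=\sum b(s,s')|F(s)-F(s')|.$$
By (10), $\mu(F)\le W$ and $\sum b(s,s')F(s')\le\sum b(s,s')F(s)$.

The function $h(s)=H^{\sigma_w}(s,w)\in[0,D]$ decreases by 1 in expectation at each step of $\sigma_w$ taken outside $w$. Hence, applying (10) to $Fh$,
$$\begin{aligned}\sum b(s,s')F(s)&=\sum b(s,s')F(s)\big(h(s)-h(s')\big)\\&=\mu(Fh)+\sum b(s,s')h(s')\big(F(s')-F(s)\big)\le2DW.\end{aligned}$$
Cauchy–Schwarz now gives
$$W^2\le\sum b(s,s')\big(f(s)-f(s')\big)^2\cdot\sum 2b(s,s')\big(F(s)+F(s')\big)\le2M\mathcal E(f)\cdot8DW.$$
So $\mu(f^2)\le W\le\Lambda\mathcal E(f)$. Subtracting a constant shows that $\operatorname{Var}_\mu(f)\le\Lambda\mathcal E(f)$ for every $f$. With (5),
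$$\operatorname{Var}_\mu(P^{*j}f)\le e^{-j/\Lambda}\operatorname{Var}_\mu(f).\tag{11}$$

**Step 2: An inequality anchored at $w$.** Suppose that $0\le f\le1$, $f(w)=1$ and $\mu\{f>0\}\le\alpha\le1/2$. Transitions with an endpoint in $\{f>0\}$ have stationary probability at most $2\alpha$. By (10) and Cauchy–Schwarz,
$$\tfrac12\le f(w)-\mu(f)\le M\sum_{s,s'}\mu(s)P(s,s')|f(s)-f(s')|\le M\sqrt{2\alpha\cdot2\mathcal E(f)}.$$
Therefore
$$\mathcal E(f)\ge1/(16M^2\alpha).\tag{12}$$

**Step 3: Large densities are short-lived.** Let $k_t=P^t(w,\cdot)/\mu$ and $L=360/(\epsilon\delta)$. Put $v_t=L+k_t$ and $\Psi_t=\mu(\log v_t)$. Since $k_t\ge0$ and $\mu(k_t)=1$, we have $\log L\le\Psi_t\le\log(L+1)$. Concavity of the logarithm and invariance of $\mu$ under $K$ give
$$\begin{aligned}\Psi_{t+1}-\Psi_t&\ge\sum_{x,y}\mu(x)K(x,y)\log\frac{v_t(x)+v_t(y)}{2\sqrt{v_t(x)v_t(y)}}\\&=\sum_{x,y}\mu(x)K(x,y)\log\cosh\Big(\tfrac12\log\frac{v_t(x)}{v_t(y)}\Big)\ge0.\end{aligned}\tag{13}$$

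Consider a time with $k_t(w)\ge6L$. Let $f$ be $1+\log(v_t/v_t(w))$ truncated to $[0,1]$, so that $f(w)=1$. Wherever $f>0$,
$$k_t>k_t(w)/e-L\ge k_t(w)/5 .$$
By Markov's inequality, (12) applies with $\alpha=5/k_t(w)$.

We have $|f(x)-f(y)|\le\min\{1,|\log(v_t(x)/v_t(y))|\}$, and $\log\cosh(z/2)\ge z^2/9$ for $|z|\le1$. Thus (13), (4) and (12) give
$$\Psi_{t+1}-\Psi_t\ge\frac49\mathcal E(f)\ge\frac{k_t(w)}{180M^2}.$$
The sequence $\Psi_t$ is nondecreasing and its total increase is at most $1/L$. Hence
$$\sum_{t\ge0}\big(k_t(w)-6L\big)_+\le180M^2/L.\tag{14}$$

To extend this to any state $x$, let $\theta_j$ be the probability that the reversed chain from $x$ first reaches $w$ at time $j$. Since $k_t(x)=P^{*t}(x,w)/\mu(w)$, we have $k_t(x)=\sum_{j\le t}\theta_jk_{t-j}(w)$. The weights sum to at most 1, so
$$\big(k_t(x)-6L\big)_+\le\sum_{j\le t}\theta_j\big(k_{t-j}(w)-6L\big)_+ .$$
Summing over $t$ proves (14) with $x$ in place of $w$. Averaging over $x\sim\mu$, we find an integer $0\le t_0\le\Lambda$ with
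$$\mu\big((k_{t_0}-6L)_+\big)\le\frac{180M^2}{L\Lambda}=\frac{90}{\epsilon L}=\frac\delta4 .$$

**Step 4: Mixing.** Split $k_{t_0}=k'+k''$ with $k'=\min\{k_{t_0},6L\}$. Then $\operatorname{Var}_\mu(k')\le6L$, $k''\ge0$ and $\mu(k'')\le\delta/4$. By (11),
$$d_{\rm TV}\big(P^{t_0+j}(w,\cdot),\mu\big)\le\tfrac12\sqrt{6Le^{-j/\Lambda}}+\delta/4 .$$
The chain started at $w$ is therefore within $\delta/2$ of $\mu$ at all times from
$$t_1:=t_0+\lceil\Lambda\log(24L/\delta^2)\rceil$$
onwards. From any state, the chain reaches $w$ within $\lceil36D^2/\epsilon\rceil$ steps with probability at least $1/2$. It thus fails to reach $w$ by
$$t_2:=\lceil36D^2/\epsilon\rceil\lceil\log_2(2/\delta)\rceil$$
with probability at most $\delta/2$. The strong Markov property gives $t^\pi_{\rm mix}(\delta)\le t_1+t_2$, which has the claimed order. ∎

### B.3 Proof of Proposition 3

**Claim:** *With $B=2(|\mathcal S|-1)D/\epsilon$, some policy $\epsilon$-preserves $q^\circ$ and has $D^\pi\le B$. In a lazy MDP it mixes in $O(B\log\frac1\delta)$ steps. The hitting bound has optimal order, and $D^*\ge|\mathcal S|-1$.*

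**Proof Sketch:** We maximize the determinant of the Dirichlet form over $\mathcal Q$. Testing the optimality condition against round trips bounds every effective resistance, which in turn bounds hitting and mixing times.

**Step 1: The design.** Put $N=|\mathcal S|$. Let $\mathbf L_q$ be the $(N-1)\times(N-1)$ matrix of $\mathcal E_q$ on functions that vanish at one fixed state. It is linear in $q$. By (1) and (2), it is positive definite when $q$ is the average of all $q_{x,y}$. Let $\hat q$ maximize $\det\mathbf L_q$ over $\mathcal Q$. Differentiating $\log\det$ from $\hat q$ towards any $q\in\mathcal Q$ gives $\operatorname{tr}(\mathbf L_{\hat q}^{-1}\mathbf L_q)\le N-1$.

Define
$$\operatorname{Res}(x,y):=\sup_{f\text{ nonconstant}}\frac{(f(x)-f(y))^2}{\mathcal E_{\hat q}(f)}=(e_x-e_y)^\top\mathbf L_{\hat q}^{-1}(e_x-e_y),$$
where $e_x$ is the unit vector of $x$, taken to be zero for the fixed state. This is the effective resistance of a connected undirected network, so it satisfies the triangle inequality [5, Chapter 10]. The trace inequality reads
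$$\tfrac12\sum_{s,a,s'}q(s,a)T(s'|s,a)\operatorname{Res}(s,s')\le N-1.$$
Equation (1) with $F=\operatorname{Res}(\cdot,y)$ and the triangle inequality give
$$\sum_{s,a,s'}G_{x,y}(s,a)T(s'|s,a)\operatorname{Res}(s,s')\ge\operatorname{Res}(x,y).$$
The same holds for $G_{y,x}$. Taking $q=q_{x,y}$ and using (2), we conclude that $\operatorname{Res}(x,y)\le2(N-1)D$.

**Step 2: The policy.** Let $q=(1-\epsilon)q^\circ+\epsilon\hat q$. For every $f$,
$$(\max f-\min f)^2\le B\,\mathcal E_q(f).\tag{15}$$
Apply this to indicator functions. By balance, positive flow leaves every nonempty proper subset of $\mathcal S$. Hence $\mu_q>0$, and the policy $\pi(a|s)=q(s,a)/\mu_q(s)$ is irreducible with $q^\pi=q$. It $\epsilon$-preserves $q^\circ$.

For $f=H^\pi(\cdot,y)$, equation (3) gives $\mathcal E(f)=\mu(f)\le\max f$. Then (15) gives $\max f\le B$, so $D^\pi\le B$. The case $\epsilon=1$ bounds $D^*$.

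Under Assumption 2, let $k_t$ be the density from any starting state and let $a_t=\operatorname{Var}_\mu(k_t)$. Then
$$a_t\le\mu(|k_t-1|)\max|k_t-1|\le2(\max k_t-\min k_t).$$
By (5) and (15), $a_{t+1}\le a_t-a_t^2/(4B)$. As long as $a_{t+1}>0$, this implies $1/a_{t+1}\ge1/a_t+1/(4B)$. So $a_t\le4B/t$, and the total variation distance is at most $\sqrt{B/t}$. Thus $t^\pi_{\rm mix}\le\lceil16B\rceil$. The standard bound $t^\pi_{\rm mix}(\delta)\le\lceil\log_2(1/\delta)\rceil\, t^\pi_{\rm mix}$ [5, Chapter 4] completes the upper bounds.

**Step 3: Lower bounds.** A policy with $D^\pi<\infty$ has a state with $\mu^\pi(y)\le1/N$. The mean return time to $y$ equals $1/\mu^\pi(y)$ and is at most $1+D^\pi$. Hence $D^*\ge N-1$.

For sharpness, take a hub with reward 1 and $N-1\ge2$ leaves with reward 0. At the hub, the agent may stay, or may choose a leaf and move there with probability $1/2$. A leaf returns to the hub with probability $1/(D-2)$ and otherwise holds. For $D\ge4$, this MDP is lazy and has diameter $D$.

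Any $\epsilon$-optimal policy with finite $D^\pi$ has a leaf $y$ with $\mu^\pi(y)\le\epsilon/(N-1)$. The mean return time to $y$ is $1+H^\pi(\text{hub},y)/(D-2)$. Therefore
$$D^\pi\ge(D-2)\Big(\frac{N-1}\epsilon-1\Big)\ge\frac{(N-1)D}{4\epsilon}.$$
Taking $\epsilon=1$ gives the corresponding bound on $D^*$. ∎

### B.4 Proof of Theorem 1

The second term of the minimum is Proposition 3. For the first, fix any $w$ and apply Proposition 1 with $\eta=\epsilon/2$ and
$$\Gamma(q)=(1-\eta)q^\circ+\eta\sum_x\mu_q(x)\,q_{x,w}.$$
This is a continuous map from $\mathcal Q$ to itself. The resulting policy has $q^\pi\ge(1-\eta)^2q^\circ\ge(1-\epsilon)q^\circ$ and $\max_sH^\pi(s,w)\le18D^2/\epsilon$. By (2),
$$q^\pi\ge\frac{(1-\eta)\eta}{2D}\sum_x\mu^\pi(x)G_{x,w}\ge\frac\epsilon{8D}\sum_x\mu^\pi(x)G_{x,w}.$$
Proposition 2 now applies. ∎

### B.5 Proof of Proposition 4

**Claim:** *Example 1 has diameter between $(n-1)/\beta$ and $2n/\beta$. For $\epsilon\le p/\beta$, its $\epsilon$-optimal policies need at least $\frac{n^2}{3000p}\log\frac1{2\delta}$ steps to mix.*

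**Proof Sketch:** Near-optimality forces a long expected lap. For every policy with a long lap, we locate a complex eigenvalue close to the unit circle.

**Step 1: The diameter.** Going from task 1 to task 0 takes $n-1$ advances, each requiring at least $1/\beta$ steps on average. Conversely, by skipping, the agent reaches any task, or makes its next entry to task 0, in expected time at most $n/\beta$. Each entry lands at a chosen state with probability at least $1/2$. Hence $D\le2n/\beta$.

**Step 2: The lap time.** Under any policy, the task is itself a Markov chain. It advances from $z$ with some probability $p_z\in[p,\beta]$, where $p_0=\beta$. Put $\ell=\sum_z1/p_z$. Task $z$ has stationary probability $1/(\ell p_z)$ and mean reward $(\beta-p_z)/(\beta-p)$. Thus
$$\rho(\pi)=\frac{\beta-n/\ell}{\beta-p}.$$
Always working gives $n/\ell\le np/(n-1)\le2p$. Every $\epsilon$-optimal policy therefore has $n/\ell\le2p+\epsilon\beta\le3p$.

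**Step 3: A slow eigenvalue.** If $\prod_z(1+\zeta/p_z)=1$, then the recursion $f(z+1)=(1+\zeta/p_z)f(z)$ with $f(0)=1$ defines a function on $\mathbb Z_n$. Viewed as a function of the state, it is an eigenfunction of $T^\pi$ with eigenvalue $1+\zeta$.

Let $\omega=(6.283\ldots)\,\mathrm i$ be the period of the complex exponential. On the disc $|\zeta|\le2|\omega|/\ell$, Step 2 gives $|\zeta|/p\le38/n\le1/2$. On this disc, define
$$E(\zeta):=\sum_z\big(\zeta/p_z-\log(1+\zeta/p_z)\big),$$
using the principal logarithm. Since $|x-\log(1+x)|\le|x|^2$ for $|x|\le1/2$,
$$|E(\zeta)|\le\ell|\zeta|^2/p\le|\omega|.$$
The continuous map $\zeta\mapsto(\omega+E(\zeta))/\ell$ therefore sends the disc into itself. By Brouwer's theorem it has a fixed point $\zeta$. At this point $\sum_z\log(1+\zeta/p_z)=\omega$, so $\zeta\ne0$ and $1+\zeta$ is an eigenvalue. Because $\omega$ is purely imaginary,
$$|\operatorname{Re}\zeta|\le|E(\zeta)|/\ell\le|\zeta|^2/p\le1444\,p/n^2\le1/8 .$$
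Hence $|1+\zeta|\ge\exp(-3000\,p/n^2)$.

**Step 4: The mixing time.** The eigenfunction has $\mu^\pi(f)=0$ because its eigenvalue differs from 1. Start at a state $s$ maximizing $|f|$. Then
$$|1+\zeta|^t\,|f(s)|=|P^tf(s)-\mu^\pi(f)|\le2|f(s)|\,d_{\rm TV}\big(P^t(s,\cdot),\mu^\pi\big).$$
Distance at most $\delta$ thus requires $\exp(-3000\,pt/n^2)\le2\delta$. ∎

### B.6 Proofs of Theorem 2 And The Corollaries

**Theorem 2.** In Example 1, take
$$n=\min\{N,\lfloor D_0/4\rfloor\},\qquad m=N-n+1,\qquad\beta=2n/D_0,\qquad p=\epsilon\beta .$$
These parameters are admissible, and Proposition 4 places the diameter in $[D_0/4,D_0]$. We have $n^2/p=nD_0/(2\epsilon)$ and $n\ge\min\{D_0,N\}/5$, which gives the bound. ∎

**Corollary 1.** Combine Theorems 1 and 2. We have $\log\frac1{2\delta}\ge\frac12\log\frac1\delta$. Also, $\log\frac1{\epsilon\delta}\in O(\log\frac1\delta)$ when $\delta\le\epsilon$ or $\epsilon$ is fixed. When $N\le D_0$, use the second term of Theorem 1. ∎

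**Corollary 2.** Part 1 follows from Theorem 1. For part 2, apply Theorem 2 with $D_0=N^k$ and $N$ as the scaled parameter. For part 3, take $n=76$, $\beta=1/2$ and $p=1/m$ in Example 1, and scale $m\ge3$. Proposition 4 with zero loss gives $t^{\pi^*}_{\rm mix}\in\Omega(m)$, while $D\le304$, so part 1 applies with $k=0$. Both families are scalable: the region formed by tasks 1 and 2 has boundary $\{2\}$, and task 1 always has positive steady-state mass. ∎

**Corollary 3.** Form the MDP in which each action selects an outgoing edge or a self-loop, follows it with probability $1/2$, and otherwise holds. Its policies induce exactly the lazy chains on the graph, and its diameter is $2d$. Apply Theorem 1 to the behavior determined by $\mu$ and $P$. Domination of state-action frequencies implies domination of edge flows. ∎

## C Broader Impact Statement

This work is theoretical. It shows that, in environments of small diameter, a small sacrifice of reward permits policies whose long-run behavior is visible over a short horizon. It gives no such guarantee for the policies that current learning algorithms produce.
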